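\documentclass[prl,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm,bbold}
\newcommand{\tr}{{\rm Tr}}
\newcommand{\rk}{{\rm rank}}
\newcommand{\A}{{\cal A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbb{1}}
\newcommand{\F}{{\rm F}}
\newcommand{\head}[1]{\begin{center}{\bf #1}\end{center}}

\begin{document}

\title{Quantum Measurements that Separate Low-Rank States Well are Strictly Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Low-rank quantum states can be reconstructed from far fewer data than general states. Kalev, Kosut and Deutsch showed that, under a restricted isometry hypothesis, such data single out the state among density matrices of every rank, so that positivity is the only regularizer needed. The hypothesis bounds the sensing map both from below and from above, and the outcome probabilities of a quantum measurement never satisfy it. Here we show that for quantum measurements the upper bound can be dropped altogether. If a measurement separates every two orthogonal states of rank at most $r$ by more than $r^re^{-r}/r!$ in total variation, then it identifies each such state among all states, robustly and in every dimension. For pure states the threshold is $1/e$. The constant is optimal for every $r$, and the analogous statement for sparse probability vectors is false. We also determine the exact restricted isometry threshold on traceless matrices, for each dimension, rank and order. It replaces the original condition $\delta_{4r}<\sqrt2-1$ by $\delta_{4r}\leq3/5$, imposed on traceless matrices only.
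\end{abstract}

\maketitle

\section{Introduction}

Prior information reduces the number of measurements needed to determine a signal. Compressed sensing makes this precise for sparse vectors and low-rank matrices. Its guarantees typically assume that the measurements behave well on signals of low complexity, and conclude that a convex search over a much larger set finds the right signal~\cite{recht,candesplan}.

In quantum tomography the signal is a density matrix, and nearly pure states are the ones of most interest~\cite{gross}. Kalev, Kosut and Deutsch~\cite{kkd} proved that positivity can then take the place of nuclear-norm minimization. If the sensing map fixes the trace and has a small restricted isometry constant, a low-rank state is the only positive semidefinite matrix that fits its data. Their theorem is the matrix counterpart of a result on nonnegative vectors by Bruckstein, Elad and Zibulevsky~\cite{bez}; see also~\cite{wxt}.

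Some quantitative hypothesis is unavoidable, since a measurement can distinguish all pure states from each other and still confuse one of them with a mixed state~\cite{chen,carmeli}. For Pauli observables, the relation between the two kinds of uniqueness was recently studied in~\cite{lsz}. As far as we know, all general criteria that test only low-rank matrices compare a lower bound on the sensing map with an upper bound. The lower bound says that low-rank states can be told apart. The upper bound has no comparable meaning for tomography.

In this work we remove the upper bound by using a second kind of positivity, that of the measurement operators. We prove that every quantum measurement that distinguishes low-rank states well enough from each other also distinguishes them from all states, and we find the exact dimension-independent meaning of ``well enough.'' We then return to the Euclidean setting of~\cite{kkd} and find the exact threshold there, for isometry conditions on traceless matrices. Both results come with explicit stability constants.

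\section{Results}

\head{Informational completeness and bias}

Let $\{E_\mu\}_{\mu=1}^m$ be a POVM on $\mathbb{C}^d$, $d\geq2$, so that $E_\mu\geq0$ and $\sum_\mu E_\mu=\id$. Its sensing map is $\A[X]_\mu=\tr(E_\mu X)$. In the terminology of~\cite{kkd}, the POVM is rank-$r$ \emph{restricted-IC} (informationally complete) if $\A$ is injective on states of rank at most $r$. It is rank-$r$ \emph{strictly-IC} if no such state shares its record with another state of any rank.

To quantify these notions we compare the trace distance of two states with the total variation distance of their records,
\begin{equation}
D(\rho,\sigma)=\tfrac12\|\rho-\sigma\|_*,\qquad T(\rho,\sigma)=\tfrac12\|\A[\rho-\sigma]\|_1,
\end{equation}
as in~\cite{mww}. Define the \emph{bias}
\begin{equation}
\beta_{r,s}=\min\{T(\rho,\sigma):\ \rho,\sigma\text{ states},\ \rho\sigma=0,\ \rk\,\rho\leq r,\ \rk\,\sigma\leq s\}.
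\end{equation}
One outcome of the POVM decides between two such states, given with equal priors, with success probability at least $(1+\beta_{r,s})/2$. The difference of any two states of ranks at most $r$ and $s$ has at most $r$ positive and $s$ negative eigenvalues. Hence $\beta_{r,s}$ is also the largest constant such that $T\geq\beta_{r,s}D$ for all such pairs, orthogonal or not. In particular, restricted-IC means $\beta_{r,r}>0$, and strictly-IC means $\beta_{r,d}>0$.

\head{The relation between restricted isometry and quantum measurements}

Write $\delta_k$ for the restricted isometry constant of order $k$ (see Methods). After a congruence that puts the identity in the span of the measured operators, the theorem proved in~\cite{kkd} reads as follows.\vspace{5pt}\\
{\bf Theorem [Kalev--Kosut--Deutsch].} Suppose that $\A[X]$ determines $\tr X$ and that $\delta_{4r}<\sqrt2-1$. Then each $P_0\geq0$ of rank at most $r$ is the only positive semidefinite matrix with record $\A[P_0]$.\vspace{5pt}

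Their argument accepts any condition for nuclear-norm recovery. The sharp conditions are $\delta_{k}<\sqrt{1-r/k}$ for $k\geq4r/3$, due to Cai and Zhang~\cite{cz}, and $\delta_k<k/(4r-k)$ for smaller orders, due to Zhang and Li~\cite{zl}. There are also versions with the $\ell_1$ norm on the data~\cite{rop,ccg}. For example, it suffices that $C_1\|X\|_\F\leq\|\A[X]\|_1\leq C_2\|X\|_\F$ up to rank $k$, with $k/r\geq2$ an integer and $C_2/C_1<\sqrt{k/r}$~\cite{rop}. Kabanava \emph{et al.}~\cite{kkrt} obtained robust recovery from positivity under a null space property, a hypothesis that involves matrices of all ranks. Optimal condition numbers in positive semidefinite sensing are studied in~\cite{sunxu}.

The two-sided conditions fit quantum measurements poorly. That random rank-one measurements fail the restricted isometry property is well known~\cite{rop}. The following obstruction holds for all POVMs.\vspace{5pt}\\
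{\bf Proposition 1.} Every scalar multiple of the sensing map of a POVM has $\delta_k\geq k/(k+2)$ for $2\leq k\leq d$.\vspace{5pt}

The proof is in Supplementary Information Section~D. Thus no POVM satisfies the hypothesis of~\cite{kkd}. For $r\geq4$, none satisfies the conditions of~\cite{cz,zl} at any order $2\leq k\leq d$, since $[k/(k+2)]^2>1-4/k$ and $k/(k+2)\geq1/2$. The condition of~\cite{rop} fails too, because projectors of ranks $1$ and $k$ give $C_1\leq1$ and $C_2\geq\sqrt k$. To use these results one must first recombine the data, for instance into Pauli expectation values, and prove both bounds for the new map.

\head{The role of positivity of the measurement}

Put
\begin{equation}
\gamma_0=1,\qquad \gamma_s=\frac{s^se^{-s}}{s!}\leq\frac1{\sqrt{2\pi s}}\quad(s\geq1),
\end{equation}
and let $t_j(\rho)$ be the sum of all eigenvalues of $\rho$ except the $j$ largest. Our main result is the following.\vspace{5pt}\\
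{\bf Theorem 1.} Let $r,s\geq1$. If a POVM has $\beta_{r,s}>\gamma_s$, then each $P_0\geq0$ of rank at most $r$ is the only positive semidefinite matrix, of \emph{any rank}, with record $\A[P_0]$. More precisely, for every POVM, all states $\rho,\sigma$ and all $0\leq j\leq r$,
\begin{equation}\label{main}
(\beta_{r,s}-\gamma_s)\,D(\rho,\sigma)\leq T(\rho,\sigma)+\gamma_{r-j}\,t_j(\rho).
\end{equation}

The proof is given in Section~A. The constant cannot be lowered.\vspace{5pt}\\
{\bf Theorem 2.} For every $s\geq1$ and $\epsilon>0$ there is a POVM, in finite dimension and with finitely many outcomes, that has $\beta_{s,s}\geq\gamma_s-\epsilon$ and gives the same record for some pure state and some mixed state.\vspace{5pt}

This is proved in Section~B. Since $\beta_{r,s}\geq\beta_{s,s}$ for $r\leq s$, the threshold in Theorem~1 is the best dimension-independent one for every pair $r\leq s$. In the simplest case, a POVM that separates all orthogonal pairs of pure states by more than $1/e$ determines every pure state among all states, and no smaller constant has this property.

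Taking $j=r$ in Eq.~\eqref{main} gives
\begin{equation}\label{sandwich}
\beta_{r,s}-\gamma_s\leq\beta_{r,d}\leq\beta_{r,s}.
\end{equation}
The hypothesis is therefore also necessary in a quantitative sense. A strictly-IC measurement with stability constant $b=\beta_{r,d}$ satisfies it as soon as $s>1/(2\pi b^2)$, whatever the dimension.

Theorem~1 has no classical counterpart. Consider the stochastic map from $\{0,1,\dots,N\}$ to $\{1,\dots,N\}$ that fixes each $i\geq1$ and sends $0$ to the uniform distribution. Two $s$-sparse distributions with disjoint supports have images at total variation distance at least $1-s/N$. Yet the point mass at $0$ has the same image as the uniform distribution on $\{1,\dots,N\}$. The quantum case differs because superpositions imitate mixtures. For any POVM, the record of any state lies within $\gamma_s$ of the record of a state of rank at most $s$ (Lemma~1).

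For weak measurements, whose biases are all small, there is a scale-invariant variant. Let $\alpha$ be the largest value of $T$ on a pair of pure states. Then Eq.~\eqref{main} also holds with $\gamma_0$ replaced by $\alpha$ and $\gamma_k$ by $3\alpha/\sqrt k$ for $k\geq1$. This variant is valid for every real linear sensing map (Section~A).

\head{The exact isometry threshold}

The obstruction in Proposition~1 comes from matrices of large trace, whereas differences of states are traceless. We therefore impose the isometry conditions on traceless matrices only, and determine exactly what they imply. For $1\leq r\leq d/2$ and $2\leq k\leq d$ define
\begin{equation}\label{theta}
\theta_r=\frac{j(k-j)/k}{r(d-r)/d},\qquad j=\min\{r,\lfloor k/2\rfloor\}.
\end{equation}
{\bf Theorem 3.} Let $0\leq L\leq U$, $U>0$, and let $\A$ be any real linear sensing map. Suppose that traceless Hermitian matrices satisfy
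\begin{equation}\label{tlrip}
\|\A[X]\|_2^2\geq L\|X\|_\F^2\ \text{ if }\rk X\leq k,\qquad
\|\A[X]\|_2^2\leq U\|X\|_\F^2\ \text{ if }\rk X=2 .
\end{equation}
Then for all states $\rho,\sigma$ with $\rk\,\rho\leq r$,
\begin{equation}\label{euclid}
\|\A[\rho-\sigma]\|_2^2\geq\Big(U-\frac{U-L}{\theta_r}\Big)\|\rho-\sigma\|_\F^2 .
\end{equation}
In particular, if $\A[X]$ determines $\tr X$ and $L/U>1-\theta_r$, then each $P_0\geq0$ of rank at most $r$ is the only positive semidefinite matrix with its record. Conversely, whenever $L/U\geq1-\theta_r$, a multiple of the sensing map of some POVM satisfies Eq.~\eqref{tlrip}, with the upper bound at all ranks, and gives equality in Eq.~\eqref{euclid} for some $\rho\neq\sigma$. At $L/U=1-\theta_r$ this POVM is not rank-$r$ strictly-IC.\vspace{5pt}

The proof is given in Section~C. With $L=1-\delta$ and $U=1+\delta$, the exact condition is $\delta<\theta_r/(2-\theta_r)$. The best dimension-independent conditions at orders $k=4r$, $2r$ and $2$ are accordingly
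\begin{equation}
\delta\leq\frac35,\qquad\delta\leq\frac13,\qquad\delta\leq\frac1{4r-1}.
\end{equation}
The first contains the theorem of~\cite{kkd} stated above. (For $4r>d$ the hypothesis of that theorem already makes $\A$ injective.) When a map is nearly isometric on matrices of nonzero trace as well, the results of~\cite{cz,zl} allow larger constants, and Theorem~3 does not supersede them. Its converse shows that those constants are not valid under the traceless hypothesis, the one that a POVM can satisfy.

\head{Robustness to noise and to errors in the rank}

Assume $\beta_{r,s}>\gamma_s$. Let the true state $\rho_0$ have arbitrary rank, and let the observed frequencies $\bm f$ satisfy $\frac12\|\bm f-\A[\rho_0]\|_1\leq\epsilon$. By Eq.~\eqref{main}, \emph{every} state $\hat\rho$ that fits $\bm f$ to the same accuracy obeys
\begin{equation}\label{robust}
D(\hat\rho,\rho_0)\leq\frac{2\epsilon+\gamma_{r-j}\,t_j(\rho_0)}{\beta_{r,s}-\gamma_s},\qquad 0\leq j\leq r .
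\end{equation}
The right-hand side involves neither the algorithm nor the spectrum of $\hat\rho$.

Maximum likelihood is covered as well. Suppose that $\bm f$ comes from $n$ independent copies and that $\hat\rho$ maximizes the likelihood over all states. Then $\hat\rho$ minimizes the relative entropy ${\rm KL}(\bm f\,\|\,\A[\rho])$. By Pinsker's inequality, both $\hat\rho$ and $\rho_0$ fit the data with $\epsilon^2=\frac12{\rm KL}(\bm f\,\|\,\A[\rho_0])$. Relative entropy is bounded by the $\chi^2$ divergence, whose mean is at most $(m-1)/n$. Hence
\begin{equation}\label{mle}
\E\,D(\hat\rho,\rho_0)\leq\frac{\sqrt{2m/n}+\gamma_{r-j}\,t_j(\rho_0)}{\beta_{r,s}-\gamma_s}.
\end{equation}

\head{Example: tomography with random bases}

The hypothesis of Theorem~1 can be met with ${\cal O}(rd)$ outcomes, already for $s=r$.\vspace{5pt}\\
{\bf Proposition 2.} There are absolute constants $C,c>0$ with the following property. Draw $K\geq Cr$ independent Haar-random orthonormal bases, and form the POVM that measures one of them chosen uniformly. With probability at least $1-2e^{-cKd}$ it has $\beta_{r,r}\geq0.45/\sqrt r$, and hence $\beta_{r,r}-\gamma_r\geq0.05/\sqrt r$.\vspace{5pt}

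The proof, in Section~D, is a standard net argument that involves only low-rank matrices. With $r=2j$ and $K=\lceil Cr\rceil$, Eq.~\eqref{mle} gives maximum likelihood, with no rank constraint or penalty, an expected error ${\cal O}\big(\sqrt{j^2d/n}+t_j(\rho_0)\big)$. For rank-$j$ states this is the optimal order for nonadaptive single-copy measurements~\cite{lowe}. We include the example to show that the threshold is attainable. Recovery of pure states from a constant number of random bases is due to Voroninski~\cite{vor}, recovery from ${\cal O}(rd)$ Gaussian rank-one measurements is treated in~\cite{krt,kkrt}, and strict completeness of a few random bases was observed numerically in~\cite{bdk}.

\section{Discussion}

Restricted and strict completeness are different properties, but Eq.~\eqref{sandwich} shows that their stable versions are closely tied. Allowing competitors of arbitrary rank, in place of rank $s$, lowers the bias of a quantum measurement by at most $s^se^{-s}/s!$, and this loss can be approached. To justify an estimator that relies on positivity alone, it is therefore enough to prove one lower bound on low-rank states.

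Two questions remain open. Theorem~2 lets the dimension grow, and we have not determined the total variation threshold in a fixed dimension, as Theorem~3 does in the Euclidean case. We also do not give an efficient way to compute the bias of a given POVM.

\section{Methods}

\noindent{\bf Restricted isometry and notation.} The constant $\delta_k$ is the least $\delta$ such that $(1-\delta)\|X\|_\F^2\leq\|\A[X]\|_2^2\leq(1+\delta)\|X\|_\F^2$ for all Hermitian $X$ of rank at most $k$. We write $X=X_+-X_-$ for the decomposition into orthogonal positive and negative parts, and $x_+=\max(x,0)$ for numbers. By Weyl's monotonicity theorem, $X\leq Y$ implies the same inequality between the ordered eigenvalues.\vspace{0.3cm}

\noindent{\bf Gaussian vectors.} A standard complex Gaussian vector $g$ has $\E\,gg^\dag=\id$. In any orthonormal basis the $|g_i|^2$ are independent exponential variables of mean one. The average $Y$ of $s$ such variables has mean $1$, variance $1/s$ and density $p(z)=s^sz^{s-1}e^{-sz}/(s-1)!$. From $(zp)'=s(1-z)p$ we get
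\begin{equation}\label{gamma}
\E(Y-1)_+=p(1)/s=\gamma_s .
\end{equation}

\noindent{\bf Origin of the techniques.} Replacing a signal by a random sparse one with the same mean is Maurey's empirical method. Oliveira~\cite{oliveira} and Lecu\'e and Mendelson~\cite{lm} used it to extend Euclidean lower bounds beyond sparse vectors, given an upper bound on the columns of the sensing matrix. The classical example above shows that sampling eigenvectors in this way cannot prove Theorem~1. We use instead a rank-$s$ version of the ``Scrooge'' ensemble of Jozsa, Robb and Wootters~\cite{jrw}. Theorem~3 combines Maurey's idea with the pivotal sampling of Deville and Till\'e~\cite{dt}. Its extremal map shrinks a single direction, as do the examples in~\cite{cz}. The use of characteristic functions to bound a first absolute moment in Section~B follows Haagerup~\cite{haagerup}.

\appendix
\section*{Supplementary Information}

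\head{Section A: Proof of Theorem 1}

\noindent{\bf Lemma 1.} For every POVM, every state $\sigma$ and every $s\geq1$, there is a state $\tau$ of rank at most $s$, supported in the support of $\sigma$, with $T(\sigma,\tau)\leq\gamma_s$.

\begin{proof}
Splitting the POVM elements into rank-one pieces can only increase $T$, so assume that they have rank one. Put $q_\mu=\tr(E_\mu\sigma)$. Outcomes with $q_\mu=0$ have probability zero for every admissible $\tau$ and are omitted. The matrices $\omega_\mu=\sigma^{1/2}E_\mu\sigma^{1/2}/q_\mu$ are pure states with $\sum_\mu q_\mu\omega_\mu=\sigma$. Therefore
\begin{equation}\label{var}
\sum_\mu q_\mu\|\omega_\mu-\sigma\|_\F^2=1-\tr\,\sigma^2 .
\end{equation}
Take independent standard complex Gaussian vectors $g^{(1)},\dots,g^{(s)}$ and set
\begin{equation*}
W=\frac1s\sum_{l=1}^sg^{(l)}g^{(l)\dag},\qquad w=\tr(\sigma W),\qquad\tau=\frac{\sigma^{1/2}W\sigma^{1/2}}{w}.
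\end{equation*}
Almost surely $w>0$ and $\tau$ has the required rank and support. Since $\E w=1$, it is enough to prove $\E[w\,T(\sigma,\tau)]\leq\gamma_s$. We have $w\,[\tr(E_\mu\tau)-q_\mu]=q_\mu\tr[W(\omega_\mu-\sigma)]$, which has mean zero. Thus
\begin{equation}\label{wT}
\E[w\,T(\sigma,\tau)]=\sum_\mu q_\mu\,\E\big(\tr[W(\omega_\mu-\sigma)]\big)_+ .
\end{equation}

Fix $\mu$ with $\omega_\mu\neq\sigma$. The matrix $\omega_\mu-\sigma$ is traceless and has exactly one positive eigenvalue $\lambda$. Write its negative eigenvalues as $-\lambda b_i$, where $\sum_ib_i=1$, and put $x=\sum_ib_i^2\leq1$. By unitary invariance, $\tr[W(\omega_\mu-\sigma)]$ is distributed as $\lambda(Y_0-Z)$, where $Z=\sum_{i\geq1}b_iY_i$ and the $Y_i$ are independent copies of $Y$. We claim that
\begin{equation}\label{onex}
\E(Y_0-Z)_+\leq\gamma_s\sqrt{1+2x}.
\end{equation}
For $s=1$ the left side is $\E e^{-Z}=\prod_i(1+b_i)^{-1}\leq e^{-1+x/2}$, and $e^x\leq1+2x$ on $[0,1]$. For $s\geq2$ let $\Phi(z)=\E(Y_0-z)_+$. Then $\Phi(1)=\gamma_s$ by Eq.~\eqref{gamma}, and
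\begin{equation*}
\Phi''=p\leq p(1-1/s)=e\,(1-1/s)^{s-1}s\gamma_s\leq\tfrac e2\,s\gamma_s .
\end{equation*}
The variable $Z$ has mean $1$ and variance $x/s$, so Taylor's theorem gives $\E\,\Phi(Z)\leq\gamma_s(1+ex/4)$. This implies Eq.~\eqref{onex}, because $e/2+e^2/16<2$.

Since $\sigma-\omega_\mu\leq\sigma$, Weyl's theorem gives $\lambda^2x\leq\tr\,\sigma^2$. Also $\lambda^2(1+x)=\|\omega_\mu-\sigma\|_\F^2$. The expectation in the $\mu$th term of Eq.~\eqref{wT} is thus at most
\begin{equation*}
\gamma_s\sqrt{\|\omega_\mu-\sigma\|_\F^2+\tr\,\sigma^2}.
\end{equation*}
By the Cauchy--Schwarz inequality and Eq.~\eqref{var}, the sum in Eq.~\eqref{wT} is at most $\gamma_s$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Let $H=\rho-\sigma\neq0$ and $D=D(\rho,\sigma)=\tr H_+=\tr H_-$. Split $H_+=H_1+H_2$, where $H_1$ carries the $j$ largest eigenvalues. Since $H\leq\rho$, we have $\tr H_2\leq t_j(\rho)$.

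There is a matrix $H_2'\geq0$, supported in the support of $H_+$, such that
\begin{equation*}
\tr H_2'=\tr H_2,\qquad\rk(H_1+H_2')\leq r,\qquad\tfrac12\|\A[H_2-H_2']\|_1\leq\gamma_{r-j}\tr H_2 .
\end{equation*}
For $j<r$ this is Lemma~1, rescaled. For $j=r$ take a multiple of the projector onto a leading eigenvector of $H_1$ and use $T\leq1$. Lemma~1 also gives $H_-'\geq0$ of trace $D$ and rank at most $s$, supported in the support of $H_-$, with $\frac12\|\A[H_--H_-']\|_1\leq\gamma_sD$.

The states $(H_1+H_2')/D$ and $H_-'/D$ are orthogonal, with ranks at most $r$ and $s$. Hence
\begin{equation*}
\beta_{r,s}D\leq\tfrac12\|\A[H_1+H_2'-H_-']\|_1\leq T(\rho,\sigma)+\gamma_{r-j}\,t_j(\rho)+\gamma_sD,
\end{equation*}
which is Eq.~\eqref{main}. Finally, if $P\geq0$ and $\A[P]=\A[P_0]$, then $\tr P=\tr P_0$. Either both matrices vanish, or we normalize them and apply Eq.~\eqref{main} with $j=r$ to get $P=P_0$.
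\end{proof}

\noindent\emph{The scale-invariant variant.} Let the $E_\mu$ now be arbitrary Hermitian matrices. By convexity $T\leq\alpha$ on all pairs of states, so it suffices to prove Lemma~1 with the bound $3\alpha/\sqrt s$. In an eigenbasis of $\sigma$, let $\psi$ have components $\sqrt{\sigma_i}z_i$, where the $z_i$ are independent uniform phases. Let $\tau$ be the average of $s$ independent copies of the pure state $\psi\psi^\dag$.

The centered variable $Z_\mu=\tr[E_\mu(\psi\psi^\dag-\sigma)]$ equals $z^\dag Bz$ for a Hermitian $B$ with zero diagonal, so $\E Z_\mu^2=\|B\|_\F^2$. Let $\tilde B$ have entries $|B_{il}|$. Every mixed moment of the phases is $0$ or $1$ and is at most the corresponding Gaussian moment. Therefore
\begin{equation*}
\E Z_\mu^4\leq\E(g^\dag\tilde Bg)^4=3(\tr\tilde B^2)^2+6\tr\tilde B^4\leq9(\E Z_\mu^2)^2 .
\end{equation*}
H\"older's inequality gives $(\E Z_\mu^2)^{1/2}\leq3\E|Z_\mu|$, and so
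\begin{equation*}
\E\,T(\sigma,\tau)\leq\frac1{2\sqrt s}\sum_\mu(\E Z_\mu^2)^{1/2}\leq\frac3{\sqrt s}\,\E\,T(\sigma,\psi\psi^\dag)\leq\frac{3\alpha}{\sqrt s}.
\end{equation*}

\head{Section B: Proof of Theorem 2}

We work in $\mathbb{C}\oplus\mathbb{C}^N$ and write $e_0$ for the first basis vector. The construction rests on a Gaussian inequality.\vspace{5pt}\\
{\bf Lemma 2.} Let $a=(1,g)$, with $g$ a standard complex Gaussian vector in $\mathbb{C}^N$. If $\rho,\sigma$ are orthogonal states of rank at most $s$, then $\frac12\E|a^\dag(\rho-\sigma)a|\geq\gamma_s$.

\begin{proof}
Write
\begin{equation*}
X=\rho-\sigma=\begin{pmatrix}c&v^\dag\\ v&B\end{pmatrix},\qquad Q=a^\dag Xa=c+2\,{\rm Re}(v^\dag g)+g^\dag Bg .
\end{equation*}
Since $\E Q=\tr X=0$, we have $\frac12\E|Q|=\E Q_+$. Exchanging $\rho$ and $\sigma$ if needed, assume $c\geq0$. Padding $X$ with zeros, assume $N\geq2s$. We use the variance of $Q$ when $c$ is small, and an explicit test when $c$ is large.

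\emph{Step 1: a bound by the variance.} Diagonalize $B$, with eigenvalues $b_i$, and let $v_i$ be the components of $v$ in its eigenbasis. Put $V=\sum_i(b_i^2+2|v_i|^2)=\|X\|_\F^2-c^2$. Gaussian integration and the inequality $e^{-z}\leq(1+2z)^{-1/2}$ give
\begin{equation*}
|\E e^{itQ}|=\prod_i\frac{\exp[-t^2|v_i|^2/(1+t^2b_i^2)]}{\sqrt{1+t^2b_i^2}}\leq\prod_i\frac1{\sqrt{1+t^2(b_i^2+2|v_i|^2)}}\leq\frac1{\sqrt{1+t^2V}} .
\end{equation*}
Because $\int_0^\infty[1-(1+t^2)^{-1/2}]\,t^{-2}dt=1$, it follows that
\begin{equation}\label{fourier}
\E|Q|=\frac2\pi\int_0^\infty\frac{1-{\rm Re}\,\E e^{itQ}}{t^2}\,dt\geq\frac2\pi\sqrt V .
\end{equation}
This proves the lemma when $V\geq\pi^2\gamma_s^2$. From now on assume $V<\pi^2\gamma_s^2$.

Let $\nu=0.8$ for $s=1$, $\nu=0.71$ for $s=2,3$, and $\nu=0.65$ for $s\geq4$. These values satisfy
\begin{equation}\label{nu}
s\pi^2\gamma_s^2\leq2-\nu^2,\qquad 2\nu^2(s+1)\geq(1+\nu)(\sqrt s+1-\nu).
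\end{equation}
Indeed, $s\pi^2\gamma_s^2$ is below $1.34$, $1.45$, $1.49$ for $s=1,2,3$, and is always at most $\pi/2<1.571$. In the second inequality, for $s=1,2,3,4$ the left side is at least $2.56$, $3.02$, $4.03$, $4.22$, and the right side is at most $2.16$, $2.92$, $3.46$, $3.88$. For $s\geq4$ the difference of the two sides increases with $s$.

Put $x=\|\rho\|_\F$. Both $x^2$ and $\|\sigma\|_\F^2$ are at least $1/s$, so $c^2=x^2+\|\sigma\|_\F^2-V\geq x^2-(1-\nu^2)/s\geq\nu^2x^2$. Thus
\begin{equation}\label{cbig}
c\geq\nu x,\qquad x\sqrt s\geq1 .
\end{equation}

\emph{Step 2: coordinates.} Choose an $s$-dimensional subspace $S$ that contains the support of $\sigma$ and is orthogonal to that of $\rho$. Write $e_0=\cos\varphi\,u'-\sin\varphi\,u$, with unit vectors $u\in S$ and $u'\perp S$. Since $c>0$, we can take $0\leq\varphi<\pi/2$. Let $e_1=\sin\varphi\,u'+\cos\varphi\,u$, and let $u,e_2,\dots,e_s$ be an orthonormal basis of $S$. Complete $e_1,\dots,e_s$ to an orthonormal basis of $e_0^\perp$ and use it for the components of $g$. Put
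\begin{equation*}
h=u'^\dag\rho u'\leq x,\qquad\ell=u^\dag\sigma u,\qquad y=(h+\ell)\sin^2\varphi,\qquad\kappa=\tan^2\varphi .
\end{equation*}
As $u^\dag Xu'=0$, direct substitution gives
\begin{equation}\label{entries}
c=h-y,\qquad X_{11}=y-\ell,\qquad\sum_{i=1}^sX_{ii}=y-1,\qquad\sqrt\kappa\,X_{01}=y=\kappa(c+\ell),
\end{equation}
with $X_{01}=(h+\ell)\sin\varphi\cos\varphi$ real. By Eq.~\eqref{cbig},
\begin{equation}\label{small}
y\leq(1-\nu)x,\qquad\kappa\leq y/c\leq(1-\nu)/\nu<1 .
\end{equation}

\emph{Step 3: a test.} For $w\in\mathbb{C}^s$, the probability of the event $\sum_{i\leq s}|g_i-w_i|^2<s$ is a function $P(|w|^2)$. Let $\chi$ be the indicator of this event. Differentiating $P(|w|^2)=\pi^{-s}\int_{|z|^2<s}e^{-|z+w|^2}dz$ with respect to $\bar w_i$, and then $w_i$, yields
\begin{equation*}
\E[\chi g_i]=-w_iP',\qquad\E[\chi(|g_i|^2-1)]=P'+|w_i|^2P''\qquad(i\leq s).
\end{equation*}
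Take $w=(\sqrt\kappa,0,\dots,0)$. Since $X$ is traceless, $Q=\sum_{i,l}X_{il}(\bar a_ia_l-\delta_{il})$. Off-diagonal terms with an index at least $2$ contribute nothing to $\E[\chi Q]$, by phase invariance. Diagonal terms with $i>s$ contribute nothing, by independence. Equation~\eqref{entries} therefore gives
\begin{equation}\label{test}
\E Q_+\geq\E[\chi Q]=-(1+y)P'(\kappa)+\kappa(y-\ell)P''(\kappa).
\end{equation}

The noncentral $\chi^2$ variable $\sum_{i\leq s}|g_i-w_i|^2$ is a gamma variable of random shape $s+M$, where $M$ is Poisson with mean $\kappa$. With $p_l=e^{-s}s^l/l!$, this means $P(\kappa)=\E\sum_{l\geq s+M}p_l$. Consequently
\begin{equation*}
-P'=\E\,p_{s+M},\qquad P''=\E\,(p_{s+M}-p_{s+M+1}).
\end{equation*}
Now $p_s=\gamma_s$, and for $i\geq0$,
\begin{equation*}
0\leq p_{s+i}-p_{s+i+1}=p_{s+i}\,\frac{i+1}{s+i+1}\leq\gamma_s\frac{i+1}{s+1}.
\end{equation*}
Summing these differences and using $\E\,M(M+1)=\kappa^2+2\kappa$, we obtain
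\begin{equation*}
-P'\geq\gamma_s\Big(1-\frac{\kappa(1+\kappa/2)}{s+1}\Big),\qquad0\leq P''\leq\gamma_s\frac{1+\kappa}{s+1}.
\end{equation*}
Insert these bounds in Eq.~\eqref{test}, discard the term $\kappa yP''\geq0$, and use $y=\kappa(c+\ell)$. The result is
\begin{equation*}
\frac{\E Q_+}{\gamma_s}-1\geq\frac{\kappa}{s+1}\Big[(s+1)c-(1+y)\Big(1+\frac\kappa2\Big)+\ell(s-\kappa)\Big].
\end{equation*}
By Eqs.~\eqref{cbig} and~\eqref{small}, the bracket is at least
\begin{equation*}
x\Big[\nu(s+1)-(\sqrt s+1-\nu)\frac{1+\nu}{2\nu}\Big],
\end{equation*}
which is nonnegative by Eq.~\eqref{nu}.
\end{proof}

\begin{proof}[Proof of Theorem 2]
Let $\xi$ be uniform on the sphere of radius $\sqrt N$ in $\mathbb{C}^N$, and put $\tilde a=(1,\xi)$. Then $\E\,\tilde a\tilde a^\dag=\id$. Partition the sphere into finitely many measurable cells $\Omega_\mu$ and define the POVM
\begin{equation*}
E_\mu=\E\big[1_{\Omega_\mu}(\xi)\,\tilde a\tilde a^\dag\big].
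\end{equation*}
The states $\rho_0=e_0e_0^\dag$ and $\sigma_0=(\id-\rho_0)/N$ satisfy $\tilde a^\dag\rho_0\tilde a=\tilde a^\dag\sigma_0\tilde a=1$ for every $\xi$. They therefore have the same record.

To bound the bias, realize the Gaussian vector as $g=R\xi$, with $R=\|g\|/\sqrt N$ independent of $\xi$. Then $\E|R-1|\leq\E|R^2-1|\leq N^{-1/2}$. For $X$ as in Lemma~2 we have $\|v\|\leq1$ and $\|B\|_*\leq2$, and hence
\begin{equation*}
\E|a^\dag Xa-\tilde a^\dag X\tilde a|\leq(2\|v\|+\|B\|_*)/\sqrt N\leq4/\sqrt N .
\end{equation*}
So $\frac12\E|\tilde a^\dag X\tilde a|\geq\gamma_s-2/\sqrt N$. Fix $N\geq\max\{2,16/\epsilon^2\}$. Then choose the cells so small that $\tilde a^\dag X\tilde a$ varies by at most $\epsilon$ on each cell, for all $X$ with $\|X\|_*\leq2$. This gives $\frac12\|\A[X]\|_1\geq\frac12\E|\tilde a^\dag X\tilde a|-\epsilon/2\geq\gamma_s-\epsilon$.
\end{proof}

\head{Section C: Proof of Theorem 3}

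\noindent{\bf Lemma 3.} Let $a$ be a probability vector of length $n$, and let $1\leq j\leq n$. There is a finite martingale of probability vectors that starts at $a$, changes at most two coordinates in each step, and ends at a vector $u$ with at most $j$ nonzero entries and $\E\|u-a\|_2^2\leq1/j-1/n$.

\begin{proof}
If $a$ has at most $j$ nonzero entries, take $u=a$. Otherwise choose $\eta>0$ with $\sum_i\min(1,a_i/\eta)=j$. Then $\eta\leq1/j$. Freeze the entries with $a_i\geq\eta$, and let $l<j$ be their number. The other $n-l$ entries sum to $(j-l)\eta$.

If one of these lies strictly between $0$ and $\eta$, then so does a second. Transfer mass between the two until one of them reaches $0$ or $\eta$, choosing the direction at random so that the mean change is zero. After at most $n$ such steps, $j-l$ of the unfrozen entries equal $\eta$ and the rest vanish. By the Cauchy--Schwarz inequality,
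\begin{equation*}
\E\|u-a\|_2^2=\sum_{a_i<\eta}a_i(\eta-a_i)\leq\eta^2\Big[j-l-\frac{(j-l)^2}{n-l}\Big]=\eta^2(n-j)\frac{j-l}{n-l}\leq\frac{n-j}{jn}.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem 3]
First, $\theta_p$ is nonincreasing for $1\leq p\leq d/2$. For $p\leq\lfloor k/2\rfloor$ it equals $(1-p/k)/(1-p/d)$, and $k\leq d$. For $p\geq\lfloor k/2\rfloor$ the numerator in Eq.~\eqref{theta} is constant and the denominator increases.

Rescale $H=\rho-\sigma\neq0$ so that $\tr H_\pm=1$. It has $p$ positive eigenvalues, with $1\leq p\leq r$. Put $j=\min\{p,\lfloor k/2\rfloor\}$; then $k-j\leq d-p$. Apply Lemma~3 to the $p$ positive eigenvalues with sparsity $j$, and then to the absolute values of the other $d-p$ eigenvalues with sparsity $k-j$. This gives a martingale of traceless matrices from $H$ to a matrix $X$ of rank at most $k$. Its nonzero increments are traceless of rank two.

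Let $v=\E\|X-H\|_\F^2$. Since $\|H\|_\F^2\geq1/p+1/(d-p)$,
\begin{equation*}
v\leq\frac1j+\frac1{k-j}-\frac1p-\frac1{d-p}=\Big(\frac1{\theta_p}-1\Big)\Big(\frac1p+\frac1{d-p}\Big)\leq\Big(\frac1{\theta_r}-1\Big)\|H\|_\F^2 .
\end{equation*}
Martingale increments are orthogonal in mean, both before and after applying $\A$. The two bounds in Eq.~\eqref{tlrip} thus give
\begin{equation*}
L(\|H\|_\F^2+v)=L\,\E\|X\|_\F^2\leq\E\|\A[X]\|_2^2\leq\|\A[H]\|_2^2+Uv .
\end{equation*}
The last two displays imply Eq.~\eqref{euclid}. Uniqueness follows by normalization, as in Section~A.

For the converse, let $\Pi$ be a projector of rank $r$, let $j$ be as in Eq.~\eqref{theta}, and put
\begin{equation*}
H_0=\frac\Pi r-\frac{\id-\Pi}{d-r},\qquad h_0=\|H_0\|_\F^2=\frac d{r(d-r)},\qquad\lambda=\frac{1-L/U}{\theta_r}\in[0,1].
\end{equation*}
On traceless Hermitian matrices define the nonnegative quadratic form
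\begin{equation*}
q(X)=U\big[\|X\|_\F^2-\lambda\,(\tr H_0X)^2/h_0\big]=U\big[\|X\|_\F^2-\lambda h_0(\tr\,\Pi X)^2\big].
\end{equation*}
Clearly $q(X)\leq U\|X\|_\F^2$. If $X$ has rank at most $k$, then $\tr\,\Pi X$ is at most the sum of $i\leq r$ positive eigenvalues of $X$. Among $k$ numbers with sum zero and Euclidean norm $\|X\|_\F$, any $i$ of them sum to at most $\sqrt{i(k-i)/k}\,\|X\|_\F$. The same applies to $-X$. Hence $h_0(\tr\,\Pi X)^2\leq\theta_r\|X\|_\F^2$, and $q(X)\geq L\|X\|_\F^2$. Moreover $q(H_0)=U(1-\lambda)\|H_0\|_\F^2$, which is equality in Eq.~\eqref{euclid} for $\rho=\Pi/r$ and $\sigma=(\id-\Pi)/(d-r)$.

Finally, write $q(X)=\sum_{i=1}^n(\tr B_iX)^2$ with traceless Hermitian $B_i$. For small $\eta>0$ the matrices $(\id\pm\eta B_i)/(2n)$ form a POVM. On traceless matrices it satisfies $\|\A[X]\|_2^2=\eta^2q(X)/(2n^2)$.
\end{proof}

\head{Section D: Proofs of Propositions 1 and 2}

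\begin{proof}[Proof of Proposition 1]
Let $X^\circ$ denote the traceless part of $X$. For Hermitian $E,X$ and a Haar-random unitary $V$,
\begin{equation*}
\E\,[\tr(EVXV^\dag)]^2=\frac{(\tr E\;\tr X)^2}{d^2}+\frac{\|E^\circ\|_\F^2\|X^\circ\|_\F^2}{d^2-1}.
\end{equation*}
Absorb the scalar multiple into the $E_\mu$. Put $v=\sum_\mu\|E_\mu^\circ\|_\F^2/(d^2-1)$ and $w=\sum_\mu(\tr E_\mu)^2$. Positivity gives $\tr E_\mu^2\leq(\tr E_\mu)^2$, and hence $w\geq d(d+1)v$. Averaging over the orbit of a traceless matrix of rank two shows that $1-\delta_k\leq v$. Averaging over projectors of rank $k$ shows that
\begin{equation*}
1+\delta_k\geq kw/d^2+(1-k/d)v\geq(k+1)v .
\end{equation*}
Together these give $\delta_k\geq k/(k+2)$.
\end{proof}

\begin{proof}[Proof of Proposition 2]
We use two published facts, in which $c_0$ and $C_0$ are absolute constants. A function on ${\rm U}(d)^K$ that is $\Lambda$-Lipschitz for the $\ell_2$ sum of Frobenius distances deviates from its Haar mean by more than $\eta$ with probability at most $2e^{-c_0d\eta^2/\Lambda^2}$~\cite{meckes}. The matrices of rank at most $2r$ and unit Frobenius norm, and hence any subset of them, have an $\eta$-net of size at most $(C_0/\eta)^{C_0rd}$~\cite{candesplan}.

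Let ${\cal K}$ be the set of traceless Hermitian $X$ with $\|X\|_\F=1$ and at most $r$ eigenvalues of each sign. The mean of $\|\A[X]\|_1$ is $G(X)=\E|g^\dag Xg|$. For every traceless $X$, Eq.~\eqref{fourier} with $c=0$ and $v=0$, whose proof does not use the rank, and the Cauchy--Schwarz inequality give
\begin{equation*}
\tfrac2\pi\|X\|_\F\leq G(X)\leq\|X\|_\F .
\end{equation*}
For $X\in{\cal K}$, pad the lists of positive and negative eigenvalues with zeros to length $r$, and average over permutations of each list. By Jensen's inequality and the formula for the mean difference of a gamma distribution,
\begin{equation}\label{Glow}
G(X)\geq\tr X_+\,\E|Y-Y'|=2\binom{2r}r4^{-r}\,\tr X_+\geq\frac{\tr X_+}{\sqrt r},
\end{equation}
where $Y,Y'$ are independent averages of $r$ exponential variables.

For unitaries $V,V'$ we have $\|V^\dag XV-V'^\dag XV'\|_*\leq2\|X\|_\F\|V-V'\|_\F$. So for $X\in{\cal K}$, the quantity $\|\A[X]\|_1$ is a $(2/\sqrt K)$-Lipschitz function of the bases. Put $\eta=1/100$. If $K\geq Cr$, a union bound shows that, with the stated probability, $\|\A[X]\|_1$ is within $\eta$ of $G(X)$ at every point of an $\eta$-net contained in ${\cal K}$.

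Let $M$ be the maximum of $\|\A[X]\|_1$ on ${\cal K}$. The difference $\Delta$ between a point of ${\cal K}$ and its nearest net point is traceless of rank at most $4r$, so $\tr\Delta_+\leq\sqrt r\,\eta$. Apply Lemma~3, rescaled, to each of $\Delta_\pm$ that has rank above $r$. This writes $\Delta=\E\Delta'$, where $\Delta'$ is a multiple of an element of ${\cal K}$ and
\begin{equation*}
\E\|\Delta'\|_\F^2\leq\eta^2+\tfrac2r(\tr\Delta_+)^2\leq3\eta^2 .
\end{equation*}
Thus $\|\A[\Delta]\|_1\leq2\eta M$. It follows that $M\leq1+\eta+2\eta M$, and so $M\leq2$. For every $X\in{\cal K}$ we conclude that
\begin{equation*}
\|\A[X]\|_1\geq G(X)-6\eta\geq0.9\,G(X).
\end{equation*}
With Eq.~\eqref{Glow} this gives $\beta_{r,r}\geq0.45/\sqrt r$. Finally, $\gamma_r\leq(2\pi r)^{-1/2}<0.4/\sqrt r$.
\end{proof}

\end{document}
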